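# Solving variational inequalities with an unknown convex Lyapunov function in polylogarithmically many evaluations in fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Algorithms for nonmonotone variational inequalities usually assume that the dual variational inequality has a solution. This makes the Euclidean distance to some point a Lyapunov function. We replace that distance by an arbitrary convex function $V$, which is unknown to the algorithm and need not be smooth or strongly convex. First, for any self-mapping $T$ of a compact convex subset of $\mathbb R^n$, we give a deterministic algorithm that evaluates $T$ at $O_n(\log^{\nu}(1/\gamma))$ points, where $\nu=3(n+1)(n+2)/2$. For every convex $V$ with values in $[0,1]$, one of these points satisfies $V(x)-V(T(x))<\gamma$. Second, we apply this to Lipschitz continuous variational inequalities that have a convex Lyapunov function with a bounded sublevel set. If the guaranteed decrease of $V$ is at least a power of the residual, an $\varepsilon$-solution is found with a number of evaluations polylogarithmic in $1/\varepsilon$. A similar bound follows for mappings that are nonexpansive in an unknown norm. The bounds count evaluations and projections in fixed dimension, not arithmetic operations.

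**Keywords** Nonmonotone variational inequality · Dual variational inequality · Convex Lyapunov function · Oracle complexity · Nonexpansive mapping

## 1 Introduction

Given a nonempty closed convex set $C\subset\mathbb R^n$ and a continuous mapping $F:C\to\mathbb R^n$, the variational inequality VI$(F,C)$ asks for $x^*\in C$ with

$$\langle F(x^*),x-x^*\rangle\ge0,\quad\forall x\in C.\tag{1.1}$$

Its dual, or Minty, problem asks for $x^*\in C$ with

$$\langle F(x),x-x^*\rangle\ge0,\quad\forall x\in C.\tag{1.2}$$

We write $S$ and $S_D$ for the two solution sets, so that $S_D\subset S$. With $N_C$ the normal cone, we call $y\in C$ an *$\varepsilon$-solution* if $\operatorname{dist}(0,F(y)+N_C(y))\le\varepsilon$.

The assumption $S_D\ne\emptyset$ is the standard substitute for monotonicity [1–4]. Under it, Chen, Huang and Zhang [5] obtained a convergent subgradient extragradient algorithm by adding a projection onto the most violated stored half-space. For Lipschitz mappings their complexity estimate gives $O(\varepsilon^{-2})$ iterations. Anagnostides, Farina, Sandholm and Zhang [6] used such half-spaces in an ellipsoid method, with running time polynomial in $n$ and $\log(1/\varepsilon)$. They also treat certain weak and weighted Minty conditions; see [7] for inclusions. Some assumption is needed for a logarithmic bound, because deterministic computation of a general Brouwer fixed point takes order $\varepsilon^{-(n-1)}$ evaluations for fixed $n\ge2$ [8, 9].

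The convergence proofs under $S_D\neq\emptyset$ use the fact that $\|x-x^*\|^2$ is a Lyapunov function. Many stable problems have a convex Lyapunov function of another shape, and that shape is rarely known. An evaluation of $F$ then gives no half-space containing a solution, so the methods of [5, 6] have nothing to cut with. Fixed point computation has a parallel restriction. Logarithmic bounds are known for the Euclidean norm [10] and for given $\ell_p$ norms [11–13], and these algorithms use the norm.

We ask whether the existence of a convex Lyapunov function is enough, and show that in fixed dimension it is. Let $F$ be $L$-Lipschitz, let $\lambda=1/(2L)$, and suppose that some convex $V$ and some positive nondecreasing $\omega$ satisfy

$$V(y+\lambda w)-V(y)\ge\omega(\|w\|),\quad\forall y\in C,\ \ 0\ne w\in F(y)+N_C(y).\tag{1.3}$$

Suppose also that the sublevel set of $V$ in $C$ through the initial point $x^0$ lies within a known distance $R$ of $x^0$. We prove that an $\varepsilon$-solution can be found with

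$$O_n\Big(\log^{\nu+1}\max\Big\{2,\frac{\Delta}{\omega(\varepsilon)},\frac{\|F(x^0)\|}{LR}\Big\}\Big),\qquad \nu:=\tfrac32(n+1)(n+2),$$

evaluations of $F$ and projections onto $C$ (Theorem 3.2). Here $\Delta$ bounds the oscillation of $V$ on the ball $B(x^0,2R)$. The algorithm knows none of $V$, $\omega$ and $\Delta$, and the implied constant depends only on $n$. For comparison, the descent estimate for the proximal point method gives $\Delta/\omega(\varepsilon)$ steps. To our knowledge, no polylogarithmic bound was previously available for an unknown convex Lyapunov function or for an unknown norm.

The result follows from a statement about arbitrary mappings (Theorem 3.1), whose proof has two parts. The first is a strategy that places a point in the convex hull of points that an opponent will choose later. The second takes two points and finds one that is almost as good as the better of them, for every convex function compatible with the data. Radon's theorem gives, without evaluations, a point as good as the second worst of $n+2$ points. We use evaluations to lower the number $n+2$ to $2$, one unit at a time.

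The first part relies on the point selection theorem of Gromov [14], in the form given by Karasev [15]. Repeated point selection is the classical route to weak nets [16], and our nested loops resemble those used for swap regret in [17, 18]. Radon points were used as an algorithmic tool in [19]. The triangular scheme in Lemma 3.6 has the pattern of de Casteljau's algorithm.

Section 2 collects the known facts that we need. Section 3 contains the algorithms and their analysis, and Section 4 gives examples and the application to unknown norms.

## 2 Preliminaries

The norm $\|\cdot\|$ is Euclidean, $B(x,R)$ is a closed ball, and $\Pi_C$ is the projection onto $C$. The *oscillation* of a function on a set is its supremum minus its infimum there. From now on, constants in $O(\cdot)$ depend only on $n$.

**Lemma 2.1** (Radon, see [20]) *Any $n+2$ points of $\mathbb R^n$ can be split into two groups whose convex hulls meet.*

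**Lemma 2.2** [14, 15] *There is a constant $\alpha=\alpha(n)\in(0,1]$ such that, for any nonempty finite sets $Y_1,\dots,Y_{n+1}\subset\mathbb R^n$, some point belongs to $\operatorname{conv}\{v_1,\dots,v_{n+1}\}$ for at least a fraction $\alpha$ of the tuples $v\in Y_1\times\dots\times Y_{n+1}$.*

In [15] this is proved, with $\alpha=1/(n+1)!$, for independent random points with absolutely continuous distributions. To get the finite form, spread each point over a small ball and let the radius tend to zero. The limit is justified because there are finitely many simplices, all compact.

**Lemma 2.3** *Let $\Omega\subset\mathbb R^n$ be nonempty, compact and convex, and let $\theta\in(0,1)$. There is a set $P\subset\Omega$ with $|P|\le(3n/\theta)^n$ that meets $(1-\theta)x+\theta\Omega$ for every $x\in\Omega$.*

*Proof* Work in the affine hull of $\Omega$. By John's theorem [20], we may assume $B(0,1)\subset\Omega\subset B(0,n)$. Take a $\theta$-net of $B(0,n)$ with at most $(3n/\theta)^n$ points, and let $P$ be its part in $\Omega$. A net point within distance $\theta$ of $(1-\theta)x$ lies in $(1-\theta)x+\theta\Omega\subset\Omega$. □

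**Lemma 2.4** [21] *If $X$ is binomial with parameters $m$ and $\theta$, and $c>0$, then $\Pr(X\ge(\theta+c)m)\le e^{-2c^2m}$.*

## 3 Main results

### 3.1 An algorithm for an arbitrary self-mapping

Let $\Omega\subset\mathbb R^n$ be nonempty, compact and convex, let $T:\Omega\to\Omega$ be any mapping, and let $\gamma\in(0,1/2]$. A *query* is an evaluation of $T$. At any moment, $\mathcal K$ denotes the set of convex functions $V:\Omega\to\mathbb R$ of oscillation at most $1$ such that

$$V(T(x))\le V(x)-\gamma\quad\text{for every }x\text{ queried so far}.\tag{3.1}$$

This set is determined by the data and shrinks with each query. Our aim is to make it empty. All procedures below are interrupted as soon as this happens, so we assume $\mathcal K\neq\emptyset$ when describing them. An inequality established for all $V\in\mathcal K$ stays valid at later times.

**Lemma 3.1** *The set $\mathcal K$ is closed under addition of constants, convex combinations, and finite-valued pointwise suprema.*

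*Proof* These operations preserve convexity and every inequality of the form $V(y)\le V(x)+a$. Both (3.1) and the oscillation bound consist of such inequalities. □

Fix $P$ as in Lemma 2.3 with $\theta=\gamma/2$. For a queried point $x$, choose $\widehat T(x)\in P\cap((1-\theta)T(x)+\theta\Omega)$. Convexity and (3.1) give

$$V(\widehat T(x))\le V(x)-\gamma/2,\quad\forall V\in\mathcal K.\tag{3.2}$$

Consider the following game. In round $t$, a player chooses $p^t\in\operatorname{conv}P$, and then an opponent chooses $z^t\in P$. The player has won after round $r$ if

$$p^t\in\operatorname{conv}\{z^t,z^{t+1},\dots,z^r\}\quad\text{for some }t\le r.\tag{3.3}$$

**Lemma 3.2** *The player has a strategy that wins within $O(\log^{n+1}(1/\gamma))$ rounds.*

*Proof* Call a tuple $v\in P^k$ *covered* after round $r$ if

$$p^t\in\operatorname{conv}\{v_1,\dots,v_k,z^t,\dots,z^r\}\quad\text{for some }t\le r.$$

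A covered tuple stays covered. If $(v,z)$ is covered and the opponent next chooses $z$, then $v$ becomes covered. The player has won when the empty tuple is covered.

Put $\alpha_k=2^{k-n-1}\alpha$. For $k=n+1,n,\dots,0$ we construct a strategy $D_k$ which, given nonempty sets $Y_1,\dots,Y_k\subset P$, makes at least a fraction $\alpha_k$ of $Y_1\times\dots\times Y_k$ covered. The strategy $D_{n+1}$ plays the point of Lemma 2.2.

For $k\le n$, let $Y$ be the set of $z\in P$ such that $(v,z)$ is currently covered for less than a fraction $\alpha_k$ of the tuples $v\in Y_1\times\dots\times Y_k$. While $Y\neq\emptyset$, run $D_{k+1}$ on $(Y_1,\dots,Y_k,Y)$ and update $Y$. After such a run, the covered fraction averaged over the old set $Y$ is at least $2\alpha_k$. So at least a fraction $\alpha_k$ of its points leave $Y$, and no point enters. Hence $Y$ is empty after at most $1+\alpha_k^{-1}\ln|P|$ runs. Now play one arbitrary round. Whatever the opponent chooses, at least a fraction $\alpha_k$ of the tuples $v$ is then covered.

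The strategy $D_0$ wins. It has $n+1$ nested loops, each of length $O(\log(1/\gamma))$. □

**Definition 3.1** Let $j\ge2$ and $\eta\in(0,1)$. A *$j$-selection with tolerance $\eta$* is a procedure which receives $y_1,\dots,y_j\in\Omega$, may make queries, and returns $z\in\Omega$ such that, at the time of return,

$$V(z)\le\min_{i}\max_{l\ne i}V(y_l)+\eta,\quad\forall V\in\mathcal K.\tag{3.4}$$

Thus the largest of the $j$ values is discarded. For $j=2$ the right-hand side is $\min\{V(y_1),V(y_2)\}+\eta$. Selections are constructed in Sect. 3.2.

**Algorithm 3.1**

**Step 1.** Choose $z^0\in\Omega$ and set $t:=1$.

**Step 2.** Let $p^t$ be the next move of the strategy of Lemma 3.2.

**Step 3.** Apply a $2$-selection with tolerance $\gamma/4$ to $z^{t-1}$ and $p^t$. Query the resulting point $x$, and use $z^t:=\widehat T(x)$ as the opponent's move.

**Step 4.** Stop if $\mathcal K=\emptyset$. Otherwise increase $t$ by one and go to Step 2.

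### 3.2 Construction of the selections and complexity of Algorithm 3.1

By Lemma 2.1, an $(n+2)$-selection needs no queries. Indeed, for each $i$ one of the two Radon groups omits $y_i$, so a common point of their hulls satisfies (3.4). We now build $j$-selections from $(j+1)$-selections, for $2\le j\le n+1$. Put

$$B=8j+9,\qquad M=6jB,\qquad\delta=\frac1{16j^2(M+1)},\qquad c=\frac{\delta}{15j^3B}.$$

Let $e_{il}=1-1/j$ for $i=l$, and $e_{il}=-1/j$ for $i\neq l$. The rows and columns of this matrix sum to zero.

In Lemmas 3.3–3.5 we fix points $y_1,\dots,y_j\in\Omega$ and numbers $h_1,\dots,h_j\in[h,2]$, where $0<h\le1$. Define

$$\mathcal A_i=\{V:\ h_iV\in\mathcal K,\ \ V(y_l)\le e_{il}\text{ for all }l\}.$$

Every member of every $\mathcal A_i$ is nonpositive at the barycenter of the $y_l$. We shall improve this bound from $0$ to $-c$. Call $(V_1,\dots,V_j)\in\mathcal A_1\times\dots\times\mathcal A_j$ an *obstruction* if

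$$\max_iV_i(x)>-c,\quad\forall x\in\Omega.$$

The set of obstructions shrinks as queries are made.

For $x\in\Omega$, $\tau>0$, and $u\in\mathbb R^j$ with $\sum_iu_i=0$ and $u_i\ge-\tau/j$, write

$$x[u,\tau]=\frac{x+\sum_l(\tau/j+u_l)y_l}{1+\tau}\in\Omega.$$

**Lemma 3.3** (i) *If $Q$ is convex and $Q(y_l)\le e_{il}+\delta'$ for all $l$, then*

$$Q(x[u,\tau])\le\frac{Q(x)+u_i+\tau\delta'}{1+\tau}.$$

(ii) *Let $(V_1,\dots,V_j)$ be an obstruction and let $c\le a\le1/(3j)$. If $\max_iV_i(x)\le a$, then $\min_iV_i(x)\ge-3ja$.*

*Proof* (i) Use convexity and the identity $\sum_l(\tau/j+u_l)e_{il}=u_i$.

(ii) Suppose that $V_k(x)<-3ja$. Take $\tau=3ja\le1$, $u_k=3(j-1)a$, and $u_i=-3a$ for $i\ne k$. By (i), $V_i(x[u,\tau])\le-2a/(1+\tau)\le-c$ for all $i$. This is impossible for an obstruction. □

The next lemma is the main step. It replaces $z$ by a point that is essentially no worse in any component and that is essentially as good as $p$ in at least one.

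**Lemma 3.4** *Let $z,p\in\Omega$ and $\sigma\in(0,1/2]$. With $O(\log(1/\sigma))$ calls of a $(j+1)$-selection with tolerance $\delta h\sigma/(8j^2)$, one can find $z'\in\Omega$ such that every remaining obstruction with $\max_iV_i(z)\le c$ satisfies*

$$V_i(z')\le V_i(z)+\sigma\ \text{ for all }i,\qquad V_l(z')\le V_l(p)+\sigma\ \text{ for some }l.\tag{3.5}$$

*Proof* Let $\mathcal B_i$ be the set of $i$-th components of the obstructions with $\max_lV_l(z)\le c$. If these sets are ever empty, return $z$. Otherwise define

$$P_i^0(y)=\sup_{V\in\mathcal B_i}\big(V(y)-V(z)\big),\qquad P_i^1(y)=\sup_{V\in\mathcal B_i}\big(V(y)-\max\{V(p),-3jc\}\big).$$

We move a point $x$, starting from $x=z$. For the current $x$, put

$$E_i(y)=\sup_{V\in\mathcal B_i}\big(V(y)-V(x)\big).$$

All suprema refer to the current sets $\mathcal B_i$, so queries can only decrease them. We have $E_i(x)=0$ and

$$P_i^k(y)\le P_i^k(x)+E_i(y),\quad k=0,1.\tag{3.6}$$

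By Lemma 3.1, the functions $h_iP_i^k$, $h_iE_i$ and $(\sum_ih_i^{-1})^{-1}\sum_iE_i$ belong to the current $\mathcal K$. Hence each call of the selection satisfies (3.4) for $P_i^k$ and for $\sum_iE_i$, taken at the time of return, with tolerance $\delta\sigma/(8j)$.

We maintain the following property for a decreasing scale $g$:

$$\max_iP_i^0(x)\le g,\quad\text{and either }\ \sum_iP_i^1(x)\le g\ \text{ or }\ \min_iP_i^1(x)\le-Mg.\tag{3.7}$$

It holds for $x=z$ and $g=4j^2c$. We describe one stage, which passes from $g$ to $g/2$ when $\sigma<g\le4j^2c$. Put $s=g/(8j)$. The tolerance above is then at most $\delta s$.

Within the stage, every move will start from a point satisfying

$$\max_iP_i^0(x)\le Bg.\tag{3.8}$$

At such a point $V(x)\le c+Bg\le5j^2Bc$ for all $V\in\bigcup_i\mathcal B_i$. Lemma 3.3 (ii) gives $V(x)\ge-\delta$, and likewise $V(z)\ge-\delta$. Consequently

$$E_i(y_l)\le e_{il}+\delta,\qquad P_i^0(y_l)\le e_{il}+\delta.\tag{3.9}$$

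The index $k=0$ is always *active*. The index $k=1$ is active until $\min_iP_i^1(x)\le-Mg$ is first observed in the stage; this is checked at the start and after each move. As long as an active $k$ satisfies $\sum_iP_i^k(x)>g/8$, we perform the following move.

*Descent move.* Freeze the numbers $b_i=P_i^k(x)$, and put $Q_i=P_i^k-b_i$. Then $Q_i\le E_i$, also after further queries. Moreover $b_i\ge-Mg$. For $k=1$ this follows from activity, and for $k=0$ it follows from (3.8) and $\sum_ib_i>0$.

Let $q=z$ if $k=0$, and $q=p$ if $k=1$. Then $Q_i(q)\le-b_i$. Choose $a_i\in[-b_i,Mg]$ with $\sum_ia_i=-g/8$, and set

$$u_i=-s-a_i,\qquad\tau=j(M+1)g,\qquad q'=q[u,\tau].$$

Since $\tau\le1$ and $\tau\delta=s/2$, Lemma 3.3 (i) and (3.9) give

$$Q_i(q')\le-s/4\quad\text{for all }i.$$

For the points $x_l=x+\frac g{16}(y_l-x)$, convexity and (3.9) give

$$Q_i(x_l)\le E_i(x_l)\le-s/4\quad(i\ne l),\qquad\sum_iE_i(x_l)\le j^2\delta s/2.$$

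Apply the $(j+1)$-selection to $x_1,\dots,x_j,q'$, and call the result $x'$. In (3.4), discard $x_i$ for the function $Q_i$, and discard $q'$ for the function $\sum_iE_i$. This yields

$$Q_i(x')\le-s/8\quad\text{for all }i,\qquad\sum_iE_i(x')\le j^2\delta s\le s/8.$$

Put $\mu=\max\{s,\max_iE_i(x')\}$. We claim that $\sum_iQ_i(x')\le-\mu/4$. If $\mu=s$, this holds because $j\ge2$. If $\mu=E_l(x')$, then

$$\sum_iQ_i(x')\le Q_l(x')+\sum_{i\ne l}E_i(x')\le s/8-\mu\le-\mu/4.$$

By convexity, the point $x''=x+(s/\mu)(x'-x)$ therefore satisfies

$$\max_iE_i(x'')\le s,\qquad\sum_iE_i(x'')\le s/8,\qquad\sum_iQ_i(x'')\le-s/4.\tag{3.10}$$

The move replaces $x$ by $x''$.

*Number of moves.* Let

$$\Psi=\sum_{k\text{ active}}\max\Big\{0,\sum_iP_i^k(x)\Big\}.$$

At the start of the stage, $\Psi\le(j+1)g$. By (3.6) and (3.10), each move lowers the chosen term by at least $s/4$ and raises the other by at most $s/8$. So there are at most $64j(j+1)$ moves. Each raises any value $P_i^k(x)$ by at most $s$, for a total of at most $8(j+1)g$. This also verifies (3.8), by induction on the moves.

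*Closing move.* When the descent moves end, $\sum_iP_i^k(x)\le g/8$ for each active $k$. Choose $a_i\in[P_i^0(x),Bg]$ with $\sum_ia_i=g/8$, and set

$$u_i=s-a_i,\qquad\tau=jBg,\qquad x^+=x[u,\tau].$$

Here $-Bg\le u_i\le jBg$ and $\tau\delta\le s$. Lemma 3.3 (i) and (3.9) give

$$P_i^0(x^+)\le2s\le g/2,\qquad E_i(x^+)\le2jBg,\qquad\sum_iE_i(x^+)\le g/8.$$

If $k=1$ is still active, then $\sum_iP_i^1(x^+)\le g/4$ by (3.6). Otherwise

$$\min_iP_i^1(x^+)\le-Mg+Bg+2jBg\le-Mg/2.$$

Thus $x^+$ satisfies (3.7) at scale $g/2$, and the stage is finished.

After $O(\log(1/\sigma))$ stages we have $g\le\sigma$, and we return the current point $z'$. By (3.7), $\max_iP_i^0(z')\le\sigma$ and $\min_iP_i^1(z')\le\sigma$. This gives the first assertion of (3.5).

For the second, take an obstruction with $\max_iV_i(z)\le c$. If $V_l(p)>c$ for some $l$, then $V_l(z')\le V_l(z)+\sigma\le V_l(p)+\sigma$. Otherwise Lemma 3.3 (ii) gives $V_i(p)\ge-3jc$ for all $i$, and the assertion follows from $\min_iP_i^1(z')\le\sigma$. □

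**Lemma 3.5** *With $O(\log^{n+1}(1/\gamma))$ queries and $O(\log^{n+2}(1/\gamma))$ calls of a $(j+1)$-selection with tolerance $\delta h\gamma/(64j^2)$, one can find $z\in\Omega$ such that, for every $i$ and every $V\in\mathcal K$,*

$$V(y_i)\le h_i\ \text{ and }\ \max_{l\ne i}V(y_l)\le0\quad\Longrightarrow\quad V(z)\le(1/j-c)h_i.\tag{3.11}$$

*Proof* Let $z^0$ be the barycenter of the $y_l$, and play the strategy of Lemma 3.2. In round $t$, apply Lemma 3.4 to $(z^{t-1},p^t)$ with $\sigma=\gamma/8$. Query the resulting point $z'$, and use $z^t=\widehat T(z')$ as the opponent's move.

Suppose that an obstruction $(V_1,\dots,V_j)$ remains when the game is won. It was then an obstruction at all earlier times. By (3.2) and $h_i\le2$, we have $V_i(z^t)\le V_i(z')-\gamma/4$. Since $V_i(z^0)\le0$, induction with (3.5) shows that in every round

$$V_i(z^t)<V_i(z^{t-1})\ \text{ for all }i,\qquad V_l(z^t)<V_l(p^t)\ \text{ for some }l=l(t).$$

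For the indices $t\le r$ in (3.3) and $l=l(t)$, convexity gives

$$V_l(p^t)\le\max_{t\le t'\le r}V_l(z^{t'})=V_l(z^t)<V_l(p^t),$$

a contradiction. So no obstruction remains.

Now let $U_i$ be the pointwise supremum of $\mathcal A_i$. This set is nonempty, since constants may be subtracted, and it is bounded above because of the oscillation bound. By Lemma 3.1, $U_i\in\mathcal A_i$. As $(U_1,\dots,U_j)$ is not an obstruction, some $z\in\Omega$ has $U_i(z)\le-c$ for all $i$. We return such a point; choosing it requires only the recorded data. If $V$ satisfies the hypothesis of (3.11), then $V/h_i-1/j\in\mathcal A_i$, and (3.11) follows. □

Repeated use of the small gain $c$ removes the contribution of the largest value almost entirely.

**Lemma 3.6** *Let $\eta\in(0,1)$ and $\ell=\log(1/(\gamma\eta))$. A $j$-selection with tolerance $\eta$ can be performed with $O(\ell^{j+n+2})$ queries and calls of a $(j+1)$-selection whose tolerance $\eta'$ satisfies $\log(1/(\gamma\eta'))=O(\ell)$.*

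*Proof* Put $\theta=1/j-c$ and $m=\lceil\ln(2/\eta)/(2c^2)\rceil$. For integers $0\le a\le k\le m$, define

$$\varphi_m(a)=\mathbf 1_{\{a\ge m/j\}}+\frac{\eta a}{2m},\qquad\varphi_k(a)=(1-\theta)\varphi_{k+1}(a)+\theta\varphi_{k+1}(a+1)\quad(k<m).$$

All increments $\varphi_k(a+1)-\varphi_k(a)$ lie in $[h,2]$, where $h=\eta/(2m)$.

We construct a point $z_\beta$ for each nonnegative integer vector $\beta=(\beta_1,\dots,\beta_j)$ with $|\beta|:=\sum_i\beta_i\le m$. If $|\beta|=m$, set $z_\beta=y_l$ for an index $l$ with $\beta_l\ge m/j$. If $|\beta|=k<m$, let $\beta^{(l)}$ be $\beta$ with its $l$-th entry increased by one. Obtain $z_\beta$ by applying Lemma 3.5 to the points $z_{\beta^{(1)}},\dots,z_{\beta^{(j)}}$, with

$$h_i=\varphi_{k+1}(\beta_i+1)-\varphi_{k+1}(\beta_i).$$

Return $z_0$.

Fix an index $i$ and a function $V$ in the final set $\mathcal K$, normalized so that $\max_{l\ne i}V(y_l)=0$. We claim that $V(z_\beta)\le\varphi_{|\beta|}(\beta_i)$. For $|\beta|=m$ this follows from $V(y_i)\le1$. If it holds at level $k+1$, then (3.11) applies to $V-\varphi_{k+1}(\beta_i)$ and gives

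$$V(z_\beta)\le\varphi_{k+1}(\beta_i)+\theta h_i=\varphi_k(\beta_i).$$

With $X$ as in Lemma 2.4, we conclude that

$$V(z_0)\le\varphi_0(0)=\mathbb E\,\varphi_m(X)\le e^{-2c^2m}+\eta/2\le\eta.$$

Lemma 3.5 was used at most $m^j=O(\ell^j)$ times, with $\eta'=\delta\eta\gamma/(128j^2m)$. □

**Theorem 3.1** *Let $\Omega\subset\mathbb R^n$ be nonempty, compact and convex, let $T:\Omega\to\Omega$ be arbitrary, and let $\gamma\in(0,1/2]$. Algorithm 3.1 stops after $O(\log^\nu(1/\gamma))$ queries, where $\nu=3(n+1)(n+2)/2$ and the constant depends only on $n$. For every convex $V:\Omega\to\mathbb R$ of oscillation at most $\Delta$, where $\Delta>0$, some queried point $x$ satisfies*

$$V(x)-V(T(x))<\gamma\Delta.$$

*Proof* Suppose that some $V\in\mathcal K$ remains when the game in Algorithm 3.1 is won. By (3.2) and (3.4), in every round

$$V(z^t)<\min\{V(z^{t-1}),V(p^t)\}.$$

Then (3.3) gives $V(p^t)\le V(z^t)<V(p^t)$, a contradiction. Hence the algorithm stops within $O(\log^{n+1}(1/\gamma))$ rounds.

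Each round uses one query and one $2$-selection. Apply Lemma 3.6 for $j=2,\dots,n+1$, and recall that an $(n+2)$-selection needs no queries. The resulting exponent of $\log(1/\gamma)$ is at most

$$(n+1)+\sum_{j=2}^{n+1}(j+n+2)\le\nu.$$

At termination $V/\Delta\notin\mathcal K$, so (3.1) fails for this function at some queried point. □

### 3.2 Nonmonotone VI$(F,C)$ with a convex Lyapunov function

We use the following assumptions.

**Condition 3.1** *The mapping $F$ is Lipschitz continuous on $C$ with a known constant $L>0$. We put $\lambda=1/(2L)$.*

**Condition 3.2** *There are a convex function $V:\mathbb R^n\to\mathbb R$ and a nondecreasing function $\omega:(0,\infty)\to(0,\infty)$ satisfying (1.3). A point $x^0\in C$ and a radius $R>0$ are known such that $\{y\in C:V(y)\le V(x^0)\}\subset B(x^0,R)$.*

The mapping $T$ will be an approximate proximal step, computed by the usual contraction iteration [22].

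**Algorithm 3.2**

**Step 1.** Choose $\varepsilon>0$. Put $\Omega=C\cap B(x^0,R)$ and $k:=1$.

**Step 2.** Start a new run of Algorithm 3.1 on $\Omega$ with $\gamma=2^{-2^k}$, answering each query $x$ by Step 3.

**Step 3.** Set $y^0=x$ and compute $y^r=\Pi_C(x-\lambda F(y^{r-1}))$ for $r=1,2,\dots$, until

$$\lambda\|F(y^r)-F(y^{r-1})\|\le\gamma R.\tag{3.12}$$

Put $w=(x-y^r)/\lambda+F(y^r)-F(y^{r-1})$. If $\|w\|\le\varepsilon$, output $y^r$ and terminate. Otherwise answer $T(x)=y^r$ if $y^r\in\Omega$, and $T(x)=x^0$ if not.

**Step 4.** If the run ends without output, increase $k$ by one and go to Step 2.

**Theorem 3.2** *Suppose that Conditions 3.1 and 3.2 are satisfied. Let $\Delta>0$ bound the oscillation of $V$ on $B(x^0,2R)$, and put*

$$\Lambda=\max\Big\{2,\frac\Delta{\omega(\varepsilon)},\frac{\|F(x^0)\|}{LR}\Big\}.$$

*Then Algorithm 3.2 outputs an $\varepsilon$-solution after $O(\log^{\nu+1}\Lambda)$ evaluations of $F$ and projections onto $C$. The constant depends only on $n$.*

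*Proof* The projection in Step 3 gives $x-\lambda F(y^{r-1})-y^r\in N_C(y^r)$. Hence $w\in F(y^r)+N_C(y^r)$, and any output is an $\varepsilon$-solution.

The inner iteration is a contraction with factor $1/2$, and $\|y^1-x\|\le\lambda\|F(x)\|\le R\Lambda$. The left-hand side of (3.12) is therefore at most $2^{-r}R\Lambda$. So each query costs $O(\log(\Lambda/\gamma))$ evaluations and projections.

Consider a run with $\gamma\le\omega(\varepsilon)/(2\Delta)$, and a query $x$ that produces no output. By (3.12), $y^r+\lambda w=x+\gamma d$ with $\|d\|\le R$. Since $x+d\in B(x^0,2R)$, convexity gives $V(y^r+\lambda w)\le V(x)+\gamma\Delta$. Now (1.3) yields

$$V(y^r)\le V(x)+\gamma\Delta-\omega(\varepsilon)\le V(x)-\gamma\Delta.$$

If $y^r\notin\Omega$, then $V(x^0)<V(y^r)$ by Condition 3.2. In both cases $V(T(x))\le V(x)-\gamma\Delta$. By Theorem 3.1 this cannot hold at every query of a complete run, so the run produces an output.

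The first such run has $\log(1/\gamma)=O(\log\Lambda)$. As $\log(1/\gamma)$ doubles from one run to the next, the total cost is $O(\log^{\nu+1}\Lambda)$. □

**Remark 3.1** If $\omega(\varepsilon)\ge\mu\varepsilon^a$ with $\mu,a>0$, the bound is polynomial in $a$, $\log(1/\varepsilon)$ and $\log(\Delta/\mu)$. Thus poor conditioning of $V$ enters only through logarithms.

## 4 Examples and an application

**Example 4.1** Let $x^*\in S_D$. Then $\langle w,y-x^*\rangle\ge0$ for all $y\in C$ and $w\in F(y)+N_C(y)$. Hence Condition 3.2 holds with $V(x)=\|x-x^*\|^2$, $\omega(s)=\lambda^2s^2$, and any positive $R\ge2\|x^0-x^*\|$. So Theorem 3.2 covers the Lipschitz problems of [5]. For this subclass, the bound of [6] is better.

**Example 4.2** Let $C=\mathbb R^n$, and let $V$ be differentiable and convex with bounded sublevel sets. Suppose that

$$V(y+u)-V(y)-\langle\nabla V(y),u\rangle\ge\psi(\|u\|)$$

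for all $y$ and all $u\neq0$, where $\psi$ is positive and nondecreasing. Every Lipschitz $F$ with $\langle F(x),\nabla V(x)\rangle\ge0$ then satisfies (1.3) with $\omega(s)=\psi(\lambda s)$. This includes both conservative and dissipative systems with energy $V$.

For instance, in $\mathbb R^2$ take

$$F(x)=\frac{(2x_2,\,-4x_1^3)}{1+\|x\|^2},\qquad V(x)=x_1^4+x_2^2.$$

The remainder above is at least $u_1^4/3+u_2^2$, so we may take $\psi(r)=\min\{r,1\}^4/12$. Here $S=\{0\}$, and $\langle F(x),x\rangle$ takes both signs. Therefore $S_D=\emptyset$.

This problem has no strongly convex function $W$ with Lipschitz gradient and $\langle F,\nabla W\rangle\ge0$. Such a $W$ would be constant on each closed orbit $x_1^4+x_2^2=a^4$. Symmetry would give $\nabla W(0)=0$. Then $W(a,0)-W(0)$ would be of order $a^2$, while the equal quantity $W(0,a^2)-W(0)$ would be of order $a^4$.

**Corollary 4.1** *Let $G:C\to C$ be nonexpansive in an unknown norm $\|\cdot\|_*$ with $\|u\|\le\|u\|_*\le\kappa\|u\|$ for all $u$. Suppose that $G$ has a fixed point in $B(x^0,R)$, where $x^0\in C$, $R$ and $\kappa$ are known. For $0<\varepsilon\le R$, a point $x\in C$ with $\|x-G(x)\|\le\varepsilon$ can be found with $O(\log^\nu(2\kappa R/\varepsilon))$ evaluations of $G$. The constant depends only on $n$.*

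*Proof* Put $\Omega=C\cap B(x^0,4\kappa R)$, $\Delta=6\kappa^2R$ and $\beta=\varepsilon/(2\Delta)$. The mapping $G_\beta=(1-\beta)G+\beta x^0$ is a contraction in $\|\cdot\|_*$. Let $x_\beta$ be its fixed point, and put $V(x)=\|x-x_\beta\|_*$.

Let $x^*$ be the given fixed point of $G$. The contraction inequality gives $\|x_\beta-x^*\|_*\le\|x^0-x^*\|_*$, so $V(x^0)\le2\kappa R$. It follows that $\{y\in C:V(y)\le V(x^0)\}\subset\Omega$. On $\Omega$, both $V(x)$ and $\|G(x)-x^0\|$ are at most $\Delta$.

Define $T(x)=G_\beta(x)$ if this point lies in $\Omega$, and $T(x)=x^0$ otherwise. In both cases $V(T(x))\le(1-\beta)V(x)$. If $\|x-G(x)\|>\varepsilon$, then $2V(x)\ge\|x-G_\beta(x)\|>\varepsilon/2$, and hence

$$V(x)-V(T(x))>\beta\varepsilon/4.$$

By Theorem 3.1 with $\gamma=\beta\varepsilon/(4\Delta)$, some queried point has $\|x-G(x)\|\le\varepsilon$. This can be checked at each query. □

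## 5 Conclusion

In fixed dimension, a polylogarithmic evaluation bound for Lipschitz variational inequalities does not require a solution of the dual problem. It is enough that some convex function, with a sublevel set of known radius, decreases along proximal steps by at least a power of the residual. Neither the function nor its geometry has to be known.

The algorithms are theoretical. We have not bounded the work between evaluations, the constants grow rapidly with $n$, and we do not claim that the exponent $\nu$ is optimal. The output is an approximate solution, and convergence of the sequence of queried points is not asserted. Lemma 3.4 uses the convexity of sums, so the corresponding question for quasiconvex Lyapunov functions is not answered here.
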